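# Phase Unmixing with Few Sensors: Global Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase unmixing asks for the phases of $K$ sources of known magnitudes that best explain an $M$-channel mixture with a known mixing matrix. With discrete phases, this problem is NP-hard for a single sensor. We prove that with free phases it is solvable in polynomial time for every fixed number of sensors. For arbitrary rational data and any $K$, a feasible point whose cost is within $\varepsilon$ of the global minimum can be computed in time $N^{O(M)}$, where $N$ is the input length plus $\log(1/\varepsilon)$. The result extends to magnitudes known only up to intervals, and to polynomial costs of the mixture. Under bounded noise, it gives an estimate of each source whose worst-case error is certified, and is optimal up to $\varepsilon$ in the error and in the noise level. We also show that at most $N^{O(M)}$ local minima are mutually separated by barriers of height $\varepsilon$. The exponent must grow linearly in $M$: unconditionally for this count, and under the Exponential Time Hypothesis for the minimization time.

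**Keywords:** Informed Source Separation, Unit-Modulus Least Squares, Global Optimization, Computational Complexity

## 1. Introduction

Suppose that $K$ complex sources reach an array of $M$ sensors, so that one time-frequency bin of the recording reads

$$y=As_0+e. \tag{1}$$

Here $A\in\mathbb C^{M\times K}$ describes the propagation, $s_0\in\mathbb C^K$ collects the sources and $e$ is noise. Deleforge and Traonmilin [1] introduced *phase unmixing*, in which $A$ and the magnitudes $b=|s_0|$ are given and the phases are sought. They observed that the least-squares formulation is a non-convex quadratically constrained program, and judged an efficient global solver unlikely. They therefore proposed approximate methods, among them a coordinate descent and a semidefinite relaxation. Their experiments suggested that local minima are often few, and they listed looser magnitude constraints as a desirable extension. The same program is called unit-modulus least squares in phase-only beamforming [2, 3], and it governs interference nulling by reflecting surfaces [4].

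In many of these applications $M$ is small, while $K$ may be large. There is good reason to expect that a small $M$ does not help. If the phases are restricted to $\pm1$, one sensor already encodes the Partition problem. If they are free and $M=1$, each of the $2^K$ configurations in which all contributions are collinear with $y$ is a critical point.

In this paper we show that free phases nevertheless make the problem polynomial for every fixed $M$. The running time is polynomial in $K$, in the bit length of the rational data and in the number of requested digits. No assumption is made on the noise, on the conditioning of $A$ or on genericity. The reason is geometric. Up to an arbitrarily small error, every attainable mixture is produced by a configuration in which all but $3M$ phases are determined by one vector of $\mathbb C^M$. This reduces the search to polynomially many problems in $O(M)$ variables.

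The same reduction yields error certificates for the separated sources and a bound on the number of well-separated local minima. We complement these results with lower bounds. Our algorithm calls general procedures of real algebraic geometry, so it settles the complexity of the problem but is not proposed as a practical solver.

**Related work.** For $M=1$ the attainable mixtures form an annulus, and the problem has an elementary solution [5, 6]. We know of no earlier polynomial-time global method for any $M\ge2$. The iterative methods of [2, 3, 4] come with stationarity or local convergence guarantees. Dynamic programming on a grid in $\mathbb C^M$ is global, but its cost is exponential in the number of digits.

Two families of non-convex quadratic programs are close to ours. Barvinok [7] and Bienstock [8] treat a fixed number of quadratic constraints, whereas we have $K$ of them. Allemand et al. [9] and Kyrillidis and Karystinos [10] *maximize* a convex quadratic of fixed rank over a finite alphabet. We borrow their use of a low-dimensional auxiliary vector. Their optimum lies at an extreme point of the convex hull of the attainable set. A least-squares optimum can lie in the interior of that hull, and for finite alphabets the minimization is NP-hard.

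Our count of exceptional sources extends the Morse index computation for planar robot arms [11]. It also resembles the Shapley–Folkman bounds for separable programs [12], where a generic linear term is likewise used to break ties. In those bounds the exceptional variables are relaxed to their convex hulls, while here they remain feasible. Finally, we use a variant of Newman's rational approximation of $|t|$ [13], and the splitting argument behind lower bounds for $k$-SUM [14].

## 2. Global Phase Unmixing

The least-squares problem of [1] is

$$\min_{s\in\mathbb C^K}\ \|As-y\|^2\quad\text{s.t.}\quad |s_k|=b_k,\quad k=1,\dots,K. \tag{ΦLS}$$

We treat a more general problem. Split $x\in\mathbb R^n$ into blocks $x_k\in\mathbb R^{d_k}$, $k=1,\dots,K$, **with every $d_k\ge2$**. Given $B\in\mathbb Q^{m\times n}$ with column blocks $B_k$, consider

$$\min_{x\in\mathcal S}\ g(Bx),\qquad \mathcal S=\{x:\ \|x_k\|=1,\ k=1,\dots,K\}. \tag{P}$$

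Problem (ΦLS) is the case $d_k=2$, $m=2M$, $s_k=b_kx_k$ and $g(z)=\|z-y\|^2$. Interval constraints $b_k^-\le|s_k|\le b_k^+$ are covered too. Indeed, such an annulus is exactly the set of sums

$$s_k=\tfrac12(b_k^++b_k^-)\,x_k+\tfrac12(b_k^+-b_k^-)\,x_k',\qquad |x_k|=|x_k'|=1, \tag{2}$$

so intervals double $K$ and leave $m$ unchanged.

All data have rational real and imaginary parts, and degrees of polynomials are written in unary. Given an accuracy $\varepsilon\in(0,1)$, we write $N$ for the binary length of the data plus $\lceil\log_2(1/\varepsilon)\rceil$. Time means deterministic bit operations, and the constants in exponents such as $O(m)$ are absolute.

**Reversed sources.** At a critical point of (ΦLS), each source is either aligned with or opposite to its entry of the back-projected residual $A^{\mathsf H}(y-As)$, unless that entry vanishes. At a local minimum, few sources can be opposite.

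**Lemma 1.** *Let $g$ be continuously differentiable, let $c\in\mathbb R^n$, and let $x$ be a local minimizer of $g(Bx)-\langle c,x\rangle$ on $\mathcal S$. Put $r=-\nabla g(Bx)$ and $w=B^{\mathsf T}r+c$. Then $w_k=\lambda_kx_k$ for real numbers $\lambda_k$, and*

$$\sum_{k:\ \lambda_k<0}(d_k-1)\le m .$$

All proofs are in the supplementary material at the end of the paper. The lemma would give no information for $d_k=1$, and this is what separates free phases from signs.

**Tilting.** Lemma 1 does not determine $x_k$ when $w_k=0$. For $c=0$ and a zero residual, this happens for every source at once. We remove the difficulty with an explicit small vector $c$.

Fix an accuracy $\delta\in(0,1)$ that is a power of two. Clear the denominators of $B$, and let the integer $H\ge1$ bound the absolute values of the resulting entries. Set

$$\Delta=m!\,H^m,\qquad \tau=\frac1{2\Delta+1},\qquad c=\frac{\delta^2}{2}(\tau,\tau^2,\dots,\tau^n),\qquad \gamma=\frac{\delta^2\tau^n}{4(m+1)\Delta}, \tag{3}$$

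and write $w(r)=B^{\mathsf T}r+c$.

**Lemma 2.** *For every $r\in\mathbb R^m$, at most $m$ coordinates of $w(r)$ have absolute value less than $\gamma$.*

**Sheets.** Call a set $F$ of blocks *small* if $\sum_{k\in F}d_k\le3m$. There are at most $(K+1)^{3m/2}$ small sets. For each of them, let $D_F$ be the set of parameters $\theta=(r,(\xi_k)_{k\in F})$, with $r\in\mathbb R^m$ and $\xi_k\in\mathbb R^{d_k}$, such that

$$\|r\|^2\le1,\qquad \|\xi_k\|^2=1\ \ (k\in F),\qquad \|w_k(r)\|^2\ge\gamma^2\ \ (k\notin F). \tag{4}$$

This is a compact set in at most $4m$ variables. Define $X_F:D_F\to\mathcal S$ by

$$X_F(\theta)_k=\xi_k\ \ (k\in F),\qquad X_F(\theta)_k=\frac{w_k(r)}{\|w_k(r)\|}\ \ (k\notin F).$$

We call $X_F(D_F)$ a *sheet*.

The map $BX_F$ contains up to $K$ square roots, and eliminating them can produce polynomials of exponential degree. We approximate them instead. Put $\Gamma=\lceil1+\sum_{i,j}|B_{ij}|\rceil$. Let $J$ and $\nu$ be the least positive integers with $2^{-J}\le\gamma$, $2^J\ge\Gamma$ and $2\Gamma\,9^{-\nu}\le\delta$. Define polynomials $P$ and $Q$ by

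$$\prod_{j=-J}^{J}(t+2^j)^{2\nu}=Q(t^2)+tP(t^2). \tag{5}$$

Then $Q$ is positive on $[0,\infty)$, so the rational map

$$Z_F(\theta)=\sum_{k\in F}B_k\xi_k+\sum_{k\notin F}B_kw_k(r)\,\frac{P(\|w_k(r)\|^2)}{Q(\|w_k(r)\|^2)} \tag{6}$$

has no real poles.

**Theorem 1.** *For every rational $B$ and all block sizes $d_k\ge2$, the following hold.*

1. *Every $x^0\in\mathcal S$ is joined to a point of some sheet by a path in $\mathcal S$ along which $\|Bx-Bx^0\|\le\delta$.*
2. *On $D_F$ we have $\|BX_F-Z_F\|\le\delta$.*
3. *Written over a common denominator, $Z_F$ has degree and coefficient length polynomial in the length of $B$ and in $\log(1/\delta)$.*

Thus the whole attainable set $B\mathcal S$ lies within Hausdorff distance $2\delta$ of the union of the sets $Z_F(D_F)$. This description does not depend on the observation or on the cost.

**Global minimization.** It remains to search the sheets.

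> **Algorithm 1** (Sheet search)
>
> **Input:** $B$, $g$, $\varepsilon$. **Output:** a rational point $\hat x\in\mathcal S$.
>
> 1. Compute an integer $\Lambda\ge1$ bounding $|g|$ and the Lipschitz constant of $g$ on the ball of radius $\Gamma$. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(8\Lambda)$.
> 2. Form $D_F$ and $Z_F$ for every small $F$.
> 3. By bisection, approximate from above, within $\Lambda\delta$, the least $t$ for which one of the systems $\{\theta\in D_F,\ g(Z_F(\theta))\le t\}$ is solvable.
> 4. For a solution $\theta$ of that system, return a rational $\hat x\in\mathcal S$ whose blocks are within $\delta/\Gamma$ of those of $X_F(\theta)$.

**Theorem 2.** *Let $g$ be a polynomial with rational coefficients, or the maximum of finitely many such polynomials, and let every $d_k\ge2$. Algorithm 1 can be implemented in time $N^{O(m)}$, and its output satisfies*

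$$g(B\hat x)\le\min_{x\in\mathcal S}g(Bx)+\varepsilon .$$

*In particular, (ΦLS) and its interval version can be solved to additive accuracy $\varepsilon$ in time $N^{O(M)}$, with the magnitude constraints satisfied exactly.*

For a stereo recording, for instance, $p$ digits of the global optimum cost time polynomial in $p$ and in the input length, however many sources are present. We do not claim to compare the optimum exactly with a given number. Even for $M=1$, that involves comparing sums of square roots.

## 3. Consequences and Limits

**Certified separation.** When sources greatly outnumber sensors, the data usually do not determine all of them, although they may confine the dominant ones. Suppose that $\|e\|\le\sigma$ in (1). The source vectors compatible with the data form the set

$$\mathcal C(\sigma)=\{s:\ b^-\le|s|\le b^+,\ \|As-y\|\le\sigma\}.$$

Let $\rho_k(\sigma)$ be the radius of the smallest disc containing $\{s_k:s\in\mathcal C(\sigma)\}$. No estimator, whatever its computational cost, can guarantee an error below $\rho_k(\sigma)$ on source $k$.

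**Theorem 3.** *Assume that $\mathcal C(\sigma)$ is nonempty. In time $N^{O(M)}$ one can compute, for every $k$, an estimate $\hat s_k\in\mathbb C$ and a radius $\hat\rho_k$ such that*

$$|s_k-\hat s_k|\le\hat\rho_k\quad\text{for all } s\in\mathcal C(\sigma),\qquad \hat\rho_k\le\rho_k(\sigma+\varepsilon)+\varepsilon .$$

**Quadratic programs of low rank.** Theorem 2 also minimizes $s^{\mathsf H}Cs+\operatorname{Re}(h^{\mathsf H}s)$ subject to $|s|=b$, to accuracy $\varepsilon$ in time $N^{O(M)}$. Here $C$ is any rational Hermitian matrix of rank $M\ge1$, with eigenvalues of either sign. To see this, let $A$ consist of $M$ independent rows of $C$. Then $C=A^{\mathsf H}GA$ with the rational matrix $G=(A^\dagger)^{\mathsf H}CA^\dagger$, so the cost is a polynomial in $2M+1$ real linear forms.

**Local minima.** Write $f(x)=g(Bx)$. Call a family of points of $\mathcal S$ *$\varepsilon$-separated* if every path in $\mathcal S$ between two of them, $x$ and $x'$, passes through a point where $f>\max\{f(x),f(x')\}+\varepsilon$.

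**Theorem 4.** *If $g$ is a polynomial with rational coefficients and every $d_k\ge2$, then every $\varepsilon$-separated family has at most $N^{O(m)}$ points.*

For fixed $M$, this gives a worst-case form of the observation in [1] that local minima are few. The bound stays polynomial even if exponentially low barriers are counted.

**Lower bounds.** The Exponential Time Hypothesis (ETH) states that, for some $a>0$, 3-SAT on $p$ variables cannot be solved in time $O(2^{ap})$ [15].

**Theorem 5.**

1. *For all integers $q\ge1$ and $L\ge2$, some instance of (ΦLS) with $M=3q+1$ and $K=q(2L+9)$ has $L^q$ zero-residual solutions that are $\varepsilon$-separated, with $\varepsilon=(200qL^4)^{-2}$. For fixed $q$, this instance has $N=O(L\log L)$.*
2. *Under ETH there is $a>0$ such that, for every sufficiently large $M$, no algorithm solves (ΦLS) with $M$ sensors to accuracy $\varepsilon$ in time $O(N^{aM})$. This holds even if the algorithm need only succeed on noiseless mixtures.*
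3. *Let $\Omega$ be a closed subset of the unit circle that omits an open arc whose endpoints are distinct, algebraic and in $\Omega$. If the phases are restricted to $\Omega$, approximating the optimal value of (ΦLS) within $\varepsilon$, given in binary, is NP-hard for $M=1$.*

Part 1 shows that the exponent in Theorem 4 has the right order, and part 2 shows the same for Theorem 2 under ETH. Part 3 is the usual reduction from Partition. It covers every phase-shift keying alphabet, and also a circle from which an arbitrarily short arc with algebraic endpoints has been removed.

## 4. Conclusion

For a fixed number of sensors and rational data, phase unmixing can be solved globally in time polynomial in the input length and the number of digits. Under ETH, the degree of that polynomial must grow linearly with the number of sensors. Interval magnitudes preserve this tractability, whereas excluding an arc of phases destroys it unless $\mathsf P=\mathsf{NP}$. It remains open whether time $K^{O(M)}N^{O(1)}$ is achievable, and whether the number of strict local minima is $K^{O(M)}$ without any condition on the barriers.

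## Supplementary Material

We use three standard facts. In the first two, a *formula* is a Boolean combination of $u$ polynomial equations and inequalities, with rational coefficients, degrees at most $d$ (where $d\ge2$) and total length $\ell$.

- **(R1)** For a formula in $v$ variables, one can decide whether it has a real solution, and if so approximate one within $2^{-p}$, in time $(ud)^{O(v)}(\ell+p)^{O(1)}$. See [16] and [17, Ch. 13].
- **(R2)** One block of $v$ quantifiers can be eliminated from a formula with three further free variables in time $(ud)^{O(v)}\ell^{O(1)}$. The resulting polynomials have degree $d^{O(v)}$. See [17, Ch. 14].
- **(R3)** A semialgebraic set has finitely many connected components, and each is path-connected. See [17, Ch. 5].

We use (R3) twice in the following form. If a continuous semialgebraic function has a compact sublevel set, then each component of that set contains a local minimizer. Indeed, take a minimizer over the component. Every nearby point lies either in the same component or outside the sublevel set.

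### A. Proof of Lemma 1

The Euclidean gradient of the objective at $x$ is $-w$. First-order optimality on each sphere gives $w_k=\lambda_kx_k$.

Consider the vectors $h$ such that $h_k\perp x_k$ when $\lambda_k<0$, and $h_k=0$ otherwise. They form a space of dimension $\sum_{\lambda_k<0}(d_k-1)$. If this dimension exceeds $m$, the space contains some $h\ne0$ with $Bh=0$. Follow the curve in $\mathcal S$ given by

$$x_k(t)=\frac{x_k+th_k}{\sqrt{1+t^2\|h_k\|^2}}=x_k+th_k-\frac{t^2}{2}\|h_k\|^2x_k+O(t^3).$$

Since $Bh=0$, we have $Bx(t)-Bx=O(t^2)$. The objective therefore changes by

$$-\langle w,x(t)-x\rangle+o(t^2)=\frac{t^2}{2}\sum_k\lambda_k\|h_k\|^2+o(t^2).$$

This is negative for small $t\ne0$, a contradiction. ∎

### B. Proof of Lemma 2

Fix any $m+1$ coordinates. The corresponding columns of $B$ are dependent. By Cramer's rule, there is a nonzero integer vector $z$ supported on these coordinates with $Bz=0$ and $\|z\|_\infty\le\Delta$. Let $j$ be the first index in its support. Then

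$$|\langle z,w(r)\rangle|=|\langle z,c\rangle|\ge\frac{\delta^2}{2}\tau^j\Big(1-\frac{\Delta\tau}{1-\tau}\Big)=\frac{\delta^2\tau^j}{4}\ge(m+1)\Delta\gamma .$$

Hence one of these coordinates of $w(r)$ has absolute value at least $\gamma$. ∎

### C. Proof of Theorem 1

**Part 1.** On $\mathcal S$, define

$$E(x)=\tfrac12\|Bx-Bx^0\|^2-\langle c,x\rangle .$$

Let $\mathcal K$ be the component of $\{E\le E(x^0)\}$ that contains $x^0$. By (3), $\|c\|_1\le\delta^2/4$. Every $x\in\mathcal K$ therefore satisfies

$$\tfrac12\|Bx-Bx^0\|^2\le\langle c,x-x^0\rangle\le2\|c\|_1\le\delta^2/2 .$$

By (R3), $\mathcal K$ is path-connected and contains a local minimizer $x$ of $E$ on $\mathcal S$. It suffices to show that this point lies on a sheet.

Apply Lemma 1. Here $r=Bx^0-Bx$, so $\|r\|\le1$. Put

$$F=\{k:\lambda_k<0\}\cup\{k:\|w_k(r)\|<\gamma\}.$$

The blocks in the first set have total dimension at most $2m$, because $d_k\le2(d_k-1)$. Those in the second have total dimension at most $m$, by Lemma 2. So $F$ is small.

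For $k\notin F$ we have $\lambda_k=\|w_k(r)\|\ge\gamma$, and hence $x_k=w_k(r)/\|w_k(r)\|$. Thus $\theta=(r,(x_k)_{k\in F})$ belongs to $D_F$, and $x=X_F(\theta)$.

**Part 2.** For $t>0$, equation (5) gives

$$\frac{tP(t^2)}{Q(t^2)}=\frac{1-\chi(t)}{1+\chi(t)},\qquad \chi(t)=\prod_{j=-J}^J\Big(\frac{t-2^j}{t+2^j}\Big)^{2\nu}.$$

Every factor of $\chi(t)$ lies in $[0,1]$. If $2^{-J}\le t\le2^J$, one index $j$ satisfies $2^j\le t<2^{j+1}$, and its factor is at most $9^{-\nu}$. Then $tP(t^2)/Q(t^2)$ differs from $1$ by at most $2\cdot9^{-\nu}$.

On $D_F$ we have $\gamma\le\|w_k(r)\|\le\Gamma$ for $k\notin F$. Consequently

$$\|BX_F-Z_F\|\le2\cdot9^{-\nu}\sum_k\|B_k\|\le2\Gamma\,9^{-\nu}\le\delta .$$

**Part 3.** The quantities $\log\Delta$ and $\log\Gamma$ are polynomial in the length of $B$. Hence $J$, $\nu$ and the lengths of $c$ and $\gamma$ are polynomial in that length and in $\log(1/\delta)$. The polynomials $P$ and $Q$ have degree $O(\nu J)$ and coefficient length $O(\nu J^2)$.

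Over the denominator $\prod_{k\notin F}Q(\|w_k(r)\|^2)$, the map $Z_F$ has degree $O(K\nu J)$. Its coefficient lengths are polynomial as well: after denominators are cleared, the sum of the absolute values of the coefficients is submultiplicative under products. ∎

### D. Proof of Theorem 2

**Accuracy.** All points $Bx$ with $x\in\mathcal S$, and all points $Z_F(\theta)$ with $\theta\in D_F$, lie in the ball of radius $\Gamma$. Let $f^*$ be the minimum of (P). Theorem 1, applied to a minimizer, gives

$$\min_F\min_{D_F}\,g\circ Z_F\le f^*+2\Lambda\delta .$$

So step 3 returns $t\le f^*+3\Lambda\delta$. Replacing $Z_F(\theta)$ by $BX_F(\theta)$ adds at most $\Lambda\delta$ to the cost, and so does the rounding in step 4. Hence $g(B\hat x)\le f^*+5\Lambda\delta\le f^*+\varepsilon$.

**Running time.** Termwise bounds give a $\Lambda$ with $\log\Lambda=N^{O(1)}$, so $\log(1/\delta)=N^{O(1)}$. Each system in step 3 has at most $4m$ variables. After its positive denominators are cleared, it consists of $N^{O(1)}$ polynomial conditions of degree and coefficient length $N^{O(1)}$. It can be expanded in time $N^{O(m)}$, and decided within the same bound by (R1). There are $N^{O(m)}$ small sets, and bisection on $[-\Lambda,\Lambda]$ takes $N^{O(1)}$ rounds.

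In step 4, the normalized vectors $w_k(r)$ have norm at least $\gamma$. So $N^{O(1)}$ bits of $\theta$, supplied by (R1), determine $X_F(\theta)$ to the accuracy needed. To make a block an exact rational unit vector, project it stereographically from a pole $(\pm1,0,\dots,0)$ at distance at least $1$, round, and map back.

The statements about (ΦLS) follow by taking $m=2M$ and using (2). ∎

### E. Proof of Theorem 3

Fix $k$. Using (2), define $B$ by $Bx=(As,s_k)$, so that $m=2M+2$. Apply Theorem 1 with $\delta$ the largest power of two not exceeding $\varepsilon/4$. Split $Z_F=(Z_F',Z_F'')$ in the same way as $Bx$, and put

$$U_F=\{Z_F''(\theta):\ \theta\in D_F,\ \|Z_F'(\theta)-y\|\le\sigma+2\delta\},\qquad U=\bigcup_FU_F .$$

By Theorem 1, if $s\in\mathcal C(\sigma)$ then $s_k$ is within $2\delta$ of $U$. Conversely, every point of $U$ is within $\delta$ of $s_k$ for some $s\in\mathcal C(\sigma+3\delta)$. The smallest disc containing $U$ therefore has radius $\rho^*\le\rho_k(\sigma+\varepsilon)+\delta$.

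The statement that the disc of center $z$ and radius $\rho$ contains $U_F$ has three free real variables and at most $4m$ universally quantified ones. Eliminate the quantifiers by (R2), separately for each $F$. The conjunction of the results is a formula in three variables, of length and degree $N^{O(M)}$.

Bisection on $\rho$ and (R1) now give a disc that contains $U$, has a rational center, and has a rational radius at most $\rho^*+\delta$. Let $\hat s_k$ be its center, and let $\hat\rho_k$ be its radius plus $2\delta$. Both claims follow. ∎

### F. Proof of Theorem 4

Let $(x^i)$ be an $\varepsilon$-separated family, and choose $\delta$ as in Algorithm 1. By Theorem 1, each $x^i$ is joined to some point $X_F(\theta^i)$ by a path on which $f\le f(x^i)+\varepsilon/8$. It suffices to bound by $N^{O(m)}$ the number of indices $i$ assigned to one set $F$.

Write (4) as at most $2K+1$ quadratic inequalities $h_j\ge0$, using two inequalities for each equation. For $\alpha>0$, let

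$$O_\alpha=\{\theta:\ h_j(\theta)>-\alpha\text{ for all }j\}.$$

These sets are open and bounded, and their closures decrease to $D_F$ as $\alpha\downarrow0$. Extend $X_F$ by replacing $\xi_k$ with $\xi_k/\|\xi_k\|$. For small $\alpha$, this gives a continuous map from $O_\alpha$ to $\mathcal S$.

The difference $|f\circ X_F-g\circ Z_F|$ is at most $\varepsilon/8$ on $D_F$. By compactness, we may fix $\alpha$ so small that it is at most $\varepsilon/4$ on $O_\alpha$, and that $(2K+1)\alpha\le\varepsilon/8$. On $O_\alpha$, define

$$\Psi(\theta)=g(Z_F(\theta))+\sum_j\frac{\alpha^2}{h_j(\theta)+\alpha}+\langle a,\theta\rangle .$$

By Sard's theorem, the vector $a$ can be chosen so that $|\langle a,\theta\rangle|\le\varepsilon/8$ on $O_\alpha$ and all critical points of $\Psi$ there are nondegenerate. These choices give

$$\Psi(\theta^i)\le f(x^i)+\varepsilon/2,\qquad f\circ X_F\le\Psi+3\varepsilon/8\ \text{ on }O_\alpha. \tag{7}$$

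The function $\Psi$ tends to $+\infty$ at the boundary of $O_\alpha$, so its sublevel sets are compact. Let $\mathcal K_i$ be the component of $\{\Psi\le\Psi(\theta^i)\}$ that contains $\theta^i$. By (R3), it is path-connected and contains a critical point of $\Psi$. By (7), we have $f\circ X_F\le f(x^i)+7\varepsilon/8$ on it.

If $\mathcal K_i$ and $\mathcal K_{i'}$ met for some $i\ne i'$, we could join $x^i$ to $x^{i'}$ by a path on which $f\le\max\{f(x^i),f(x^{i'})\}+7\varepsilon/8$. This contradicts separation, so distinct indices give distinct critical points.

Finally, clear the denominators in $\nabla\Psi=0$, which do not vanish on $O_\alpha$. Each critical point becomes a nonsingular solution of a square system of at most $4m$ polynomial equations of degree $N^{O(1)}$. By Bézout's theorem there are at most $N^{O(m)}$ such solutions. ∎

### G. Proof of Theorem 5

**A selection problem.** We are given $q$ lists of $L$ integers $v_{lj}\in[0,V]$, with $V\ge1$, and an integer $t\in[0,qV]$. A *valid selection* picks one index $j(l)$ in each list $l$ so that $\sum_lv_{l,j(l)}=t$. We encode this problem as an instance of (ΦLS). Put

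$$\kappa=\frac1{200\,qL^4V},\qquad \beta=1-4\kappa,\qquad \zeta_j=\frac{j+\mathrm i}{j-\mathrm i}\quad(1\le j\le L).$$

The points $\zeta_j$ are rational, have modulus one, and are at mutual distance at least $L^{-2}$. Add four auxiliary points $\zeta_{L+1},\dots,\zeta_{L+4}$, equal to $\frac12,-\frac12,\frac{\mathrm i}2,-\frac{\mathrm i}2$, and give them the values $v_{lj}=0$.

For each list $l$, introduce a source $u_l$ of magnitude $\beta$. For each $l$ and each $j\le L+4$, introduce two sources $s_{lj},s'_{lj}$ of magnitude $1/(2\kappa)$, and write $z_{lj}=1/\kappa+s_{lj}+s'_{lj}$. The variable $z_{lj}$ ranges exactly over the disc

$$\kappa|z|^2\le2\operatorname{Re}z. \tag{8}$$

The $3q+1$ rows of $As=y$ are

$$\sum_jz_{lj}=1,\qquad \sum_j(\operatorname{Re}\zeta_j)\,z_{lj}=u_l,\qquad \sum_j(\operatorname{Im}\zeta_j)\,z_{lj}=-\mathrm i\,u_l\qquad(1\le l\le q), \tag{9}$$

$$\sum_{l,j}v_{lj}z_{lj}=\beta t. \tag{10}$$

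There are $q(2L+9)$ sources. For fixed $q$, the data have length $O(L\log(LV))$.

*A valid selection gives an exact solution.* Put $u_l=\beta\zeta_{j(l)}$ and $z_{l,j(l)}=\beta$. Put $z_{lj}=0$ for the other indices $j\le L$. Give the four auxiliary variables the values

$$\kappa+\mathrm i\operatorname{Im}u_l,\qquad \kappa-\mathrm i\operatorname{Im}u_l,\qquad \kappa-\mathrm i\operatorname{Re}u_l,\qquad \kappa+\mathrm i\operatorname{Re}u_l .$$

All these numbers satisfy (8), and substitution verifies (9) and (10).

*An approximate solution gives a valid selection.* Suppose that $s$ has the prescribed magnitudes and that $\|As-y\|\le\kappa$. Put $p_{lj}=\operatorname{Re}z_{lj}$, which is nonnegative by (8). The real parts of (9) give

$$\Big|\sum_jp_{lj}-1\Big|\le\kappa,\qquad \Big|\sum_jp_{lj}\zeta_j-u_l\Big|\le\kappa .$$

With $\omega_l=u_l/\beta$, it follows that

$$\sum_jp_{lj}\big(1-\operatorname{Re}(\bar\omega_l\zeta_j)\big)\le(1+\kappa)-(\beta-\kappa)=6\kappa .$$

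All terms on the left are nonnegative. Let $j(l)\le L$ index a point of $\{\zeta_1,\dots,\zeta_L\}$ nearest to $\omega_l$. For every other $j\le L$, the factor in parentheses equals $\frac12|\omega_l-\zeta_j|^2\ge1/(8L^4)$. For the auxiliary points it is at least $\frac12$. Therefore

$$\sum_{j\ne j(l)}p_{lj}\le48L^4\kappa<\tfrac14,\qquad |p_{l,j(l)}-1|\le49L^4\kappa<\tfrac14. \tag{11}$$

Combining (11) with the real part of (10), we obtain

$$\Big|\sum_lv_{l,j(l)}-t\Big|\le97\,qL^4V\kappa+\kappa+4\kappa qV<1 .$$

The left side is an integer, so the selection is valid.

**Part 1.** Take $V=1$, $t=q$, and $v_{lj}=1$ for all $j\le L$. All $L^q$ selections are valid, and each gives an exact solution. Consider a path on which $\|As-y\|^2\le\kappa^2$. By (11), no $p_{lj}$ takes the value $\frac12$ on it, so the selection is constant along the path. The $L^q$ solutions are thus $\kappa^2$-separated.

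**Part 2.** The sparsification lemma [15] and the standard reduction from 3-SAT to Subset Sum give the following consequence of ETH. For some $a_0>0$, Subset Sum on $p$ nonnegative integers of $O(p)$ bits cannot be solved in time $O(2^{a_0p})$.

Fix $M\ge4$ and put $q=\lfloor(M-1)/3\rfloor$. Split the $p$ integers into $q$ groups of size at most $\lceil p/q\rceil$. List the subset sums of each group, repeating entries to reach length $L=2^{\lceil p/q\rceil}$. The Subset Sum instance is solvable exactly when a valid selection exists. Build the instance (9)–(10), and add at most two sensors, each observing one extra source without noise, to reach $M$ sensors. With $\varepsilon=\kappa^2$, this instance has $N=L\,p^{O(1)}$.

Run a hypothetical $O(N^{aM})$ algorithm until it stops or exceeds its time bound. Read off the indices for which $\operatorname{Re}z_{lj}>\frac12$, and accept if they form a valid selection. If a valid selection exists, the mixture is noiseless, and (11) shows that we accept. Otherwise we cannot accept.

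The total time is $2^{O(aM+1)p/q}\,p^{O(1)}$. Since $M\le6q$, this contradicts the lower bound for Subset Sum when $a$ is small enough and $M$ is large enough.

**Part 3.** Let $\omega_+$ and $\omega_-$ be the endpoints of the omitted arc. Given positive integers $a_1,\dots,a_K$ with sum $T$, take

$$A=(a_1,\dots,a_K),\qquad b_k=1,\qquad y=\tfrac12T(\omega_++\omega_-).$$

If the integers can be split into two parts of equal sum, the minimal residual is zero.

Conversely, suppose that $s\in\Omega^K$ has residual $\eta=|As-y|$. The set $\Omega$ lies on one side of the line through $\omega_+$ and $\omega_-$, and $y/T$ lies on that line. Since $a_k\ge1$, each $s_k$ is within $\eta$ of the line. The circle crosses the line transversally, so each $s_k$ is within $C_\Omega\eta$ of $\omega_+$ or $\omega_-$, for a constant $C_\Omega$. With the corresponding signs,

$$\tfrac12|\omega_+-\omega_-|\,\Big|\sum_k\pm a_k\Big|\le(1+C_\Omega T)\,\eta .$$

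If no equal split exists, this forces $\eta\ge c_\Omega/T$ for a constant $c_\Omega>0$. Rounding the algebraic number $y$ to $O(\log T)$ bits preserves a gap of this order between the two cases. An approximation of the optimal value to $O(\log T)$ bits therefore decides Partition. ∎
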